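\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\interior}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Optimal Thresholds for Structured Sparsity Promoting Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f_\alpha$ be a convex sparsity promoting function $f$ minus its Moreau envelope of index $\alpha$. For $\beta>\alpha$, Shen, Suter and Tripp proved that the proximity operator of $\beta f_\alpha$ vanishes on $\alpha\,\partial f(0)$. We raise the threshold from $\alpha$ to $\sqrt{\alpha\beta}$, find all proximal points at the threshold, and show that this value is optimal for every prescribed set $\partial f(0)$. For norms on $\R^n$ we describe the threshold set exactly and find the optimal bound in the opposite direction. The threshold exceeds $\sqrt{\alpha\beta}$ by a factor of at most $(2^n-(1-\theta)^n)/(2^n\theta+(1-\theta)^n)$, where $\theta=\sqrt{\alpha/\beta}$. Unless $\mathrm P=\mathrm{NP}$, the threshold of a given norm cannot be approximated in polynomial time within any factor smaller than $\sqrt{\beta/\alpha}$, which is the factor that the value $\sqrt{\alpha\beta}$ achieves.
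\end{abstract}

\noindent\textbf{\textit{Keywords---}} proximity operator, Moreau envelope, minimax concave penalty, sparsity threshold, optimal constants

\section{Introduction}

A sparse estimator must decide which observations are too small to be told apart from noise. In penalized least squares this decision is made by the proximity operator of the penalty. The $\ell_1$-norm used in the LASSO \cite{Tib} leads to soft thresholding, and the thresholding rules of convex penalties are well understood \cite{CP}. Nonconvex penalties such as SCAD \cite{FL} and the minimax concave penalty (MCP) \cite{Zhang} shrink large inputs less, but their thresholds come from a global nonconvex minimization.

MCP is the absolute value minus its Moreau envelope. The same subtraction, and generalizations of it, have been applied to other convex functions by Selesnick \cite{SelTV,Sel} and by Abe, Yamagishi and Yamada \cite{AYY}, with parameters that keep the whole objective convex. Shen, Suter and Tripp \cite{SST} studied $f_\alpha=f-\env_{\alpha f}$ for an arbitrary convex sparsity promoting function $f$ and allowed the objective to be nonconvex. Their main theorem says, up to boundary points, that $\prox_{\beta f_\alpha}$ vanishes on $\min\{\alpha,\beta\}\,\partial f(0)$. They observed that this is not tight when $\beta>\alpha$. Exact thresholds in that range are known for piecewise quadratic functions of one variable \cite{SST} and for sums of Euclidean norms over disjoint groups \cite{SST2}. We know of no improvement for general $f$.

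This paper determines the best general guarantee. For $\beta>\alpha$ it is $\sqrt{\alpha\beta}\,\partial f(0)$, and no point can be added to this set, whatever the shape of $\partial f(0)$. We also compute $\prox_{\beta f_\alpha}$ on the whole of this set and decide when the guarantee is exact.

We then ask how far the threshold of an individual norm can exceed $\sqrt{\alpha\beta}$. It does not exceed it for the sorted $\ell_1$-norms or the nuclear norm, and it does for the $\ell_p$-norms with $1<p<\infty$, $p\ne2$. We find the optimal bound on the excess for all $n$, $\alpha$ and $\beta$. In particular, the threshold of a norm on $\R^n$ lies between $\sqrt{\alpha\beta}$ and $(2^n-1)\sqrt{\alpha\beta}$ in every direction, and neither constant can be improved. The nearly extremal norms also yield a tight hardness result for computing thresholds.

Section~\ref{sec:mot} recalls the earlier theorem, and Section~\ref{sec:def} defines threshold sets. The guarantee for general $f$ is proved in Section~\ref{sec:gen}, and norms are treated in Section~\ref{sec:norm}. Examples follow in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:con}.

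\section{Motivation}\label{sec:mot}

Let $f$ be a convex sparsity promoting function and $x\in\dom f$. Theorem~2 of \cite{SST} states that $\prox_{\beta f_\alpha}(x)=\{0\}$ in each of the following cases:
\[
\beta<\alpha,\ x\in\beta\,\partial f(0);\qquad
\beta=\alpha,\ x\in\ri(\alpha\,\partial f(0));\qquad
\beta>\alpha,\ x\in\alpha\,\partial f(0).
\]
The third set does not grow with the weight $\beta$ of the penalty. For $f=|\cdot|$, however, $\prox_{\beta f_\alpha}$ is hard thresholding at $\sqrt{\alpha\beta}$ \cite[Section 6.1]{SST}. Remark~2 of \cite{SST} notes the gap and points out that the exact set depends on the function.

The proof in \cite{SST} bounds the infimum that defines $\env_{\alpha f}(u)$ by its value at the origin. Our starting point is to evaluate it at $(1-\sqrt{\alpha/\beta})u$ instead. The quadratic terms then cancel, and the scalar threshold carries over to every $f$. The reverse inequality needs more work, since in several variables a good test point need not lie on the segment $[0,u]$.

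\section{Threshold Sets: Definition}\label{sec:def}

We write $\|\cdot\|$ and $\dist$ for the Euclidean norm and distance, and $\interior$, $\ri$, $\bd$ for interior, relative interior and boundary. The proper lower semicontinuous convex functions on $\R^n$ form the class $\Gamma_0(\R^n)$. For a function $g$ and $\alpha>0$, let
\[
\env_{\alpha g}(u)=\inf_v\Big\{g(v)+\frac1{2\alpha}\|u-v\|^2\Big\},
\]
and let $\prox_{\alpha g}(u)$ be the set of minimizers. If $f\in\Gamma_0(\R^n)$ has Fenchel conjugate $f^*$, then $\env_{\alpha f}$ is finite and continuous, $\prox_{\alpha f}$ is single-valued, and (see \cite{BC})
\begin{gather}
v=\prox_{\alpha f}(u)\iff (u-v)/\alpha\in\partial f(v),\label{eq:prox}\\
\env_{\alpha f}=\Big(f^*+\frac\alpha2\|\cdot\|^2\Big)^*,\qquad
\Big(f+\frac1{2\beta}\|\cdot\|^2\Big)^*=\env_{\beta^{-1}f^*}.\label{eq:conj}
\end{gather}

Following \cite{SST}, we call $f$ \emph{sparsity promoting} if $f\ge f(0)=0$ and $\partial f(0)$ has a nonzero element. From now on $f\in\Gamma_0(\R^n)$ is such a function, $\alpha,\beta>0$, and
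\[
f_\alpha=f-\env_{\alpha f},\qquad K=\partial f(0),\qquad
\theta=\sqrt{\alpha/\beta},\qquad \tau=\sqrt{\alpha\beta}=\theta\beta .
\]
The set $K$ is closed and convex and contains $0$. We have $0\le\env_{\alpha f}\le\min\{f,\frac1{2\alpha}\|\cdot\|^2\}$, so $0\le f_\alpha\le f$. The set $\prox_{\beta f_\alpha}(x)$ consists of the minimizers of
\[
F_x(u)=f_\alpha(u)+\frac1{2\beta}\|u\|^2-\frac1\beta\ip xu .
\]
It is nonempty because $F_x$ is lower semicontinuous and coercive. Note that $F_x(0)=0$.

\begin{definition}
The threshold set of $f$, for the parameters $\alpha$ and $\beta$, is
\[
Z(f)=\{x:0\in\prox_{\beta f_\alpha}(x)\}=\{x:F_x\ge0\}.
\]
\end{definition}

Its basic properties are listed next. Item (iii) is an instance of Toland's duality \cite{Tol}.

\begin{lemma}\label{lem:basic}
The threshold set has the following properties.
\begin{itemize}
\item[(i)] $Z(f)$ is closed and convex, and $0\in Z(f)\subseteq\beta K$.
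\item[(ii)] If $x\in Z(f)$ and $0\le t<1$, then $\prox_{\beta f_\alpha}(tx)=\{0\}$. In particular, $\prox_{\beta f_\alpha}=\{0\}$ on $\ri Z(f)$.
\item[(iii)] $\beta z\in Z(f)$ if and only if $\env_{\beta^{-1}f^*}(y+z)\le f^*(y)+\frac\alpha2\|y\|^2$ for all $y\in\R^n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i): The condition $F_x\ge0$ is a family of affine inequalities in $x$, all satisfied by $x=0$. For $x\in Z(f)$ and $0<t<1$, convexity gives
\[
0\le F_x(tu)\le tf(u)+\frac{t^2}{2\beta}\|u\|^2-\frac t\beta\ip xu .
\]
Dividing by $t$ and letting $t\downarrow0$ shows that $x/\beta\in K$.

(ii): For $u\in\dom f$ we have $F_{tx}(u)=tF_x(u)+(1-t)F_0(u)\ge\frac{1-t}{2\beta}\|u\|^2$. Since $0\in Z(f)$, every point of $\ri Z(f)$ has the form $tx$.

(iii): By the first identity in \eqref{eq:conj}, $F_{\beta z}\ge0$ means that
\[
\ip u{y+z}-f(u)-\frac1{2\beta}\|u\|^2\le f^*(y)+\frac\alpha2\|y\|^2\qquad\text{for all }u,y.
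\]
Take the supremum over $u$ and use the second identity.
\end{proof}

\section{Thresholds of Semiconvex Sparsity Promoting Functions}\label{sec:gen}

Two lemmas prepare the general theorem. The first gives the guarantee together with its equality case.

\begin{lemma}\label{lem:split}
Let $\beta>\alpha$ and $x\in\tau K$. Then $F_x\ge0$. Moreover, $F_x(u)=0$ if and only if
\begin{equation}\label{eq:tie}
u\in\tau K\quad\text{and}\quad \tau f(u)=\ip xu=\|u\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $u\in\dom f$. Put $v=(1-\theta)u$ and $y=u/\tau=(u-v)/\alpha$. Since $\theta/\tau=\theta^2/\alpha=1/\beta$,
\[
F_x(u)=\theta\Big[f(u)-\frac{\ip xu}{\tau}\Big]+\Big[(1-\theta)f(u)-f(v)\Big]
+\Big[f(v)+\frac{\|u-v\|^2}{2\alpha}-\env_{\alpha f}(u)\Big].
\]
The first bracket is nonnegative because $x/\tau\in K$, the second by convexity, and the third by the definition of the envelope. By \eqref{eq:prox}, the third vanishes exactly when $y\in\partial f(v)$.

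Suppose that all three vanish. Then, for every $w$,
\[
f(w)\ge f(v)+\ip y{w-v}=\ip yw+(1-\theta)\big(f(u)-\ip yu\big).
\]
The choices $w=0$ and $w=u$ give $f(u)\le\ip yu$ and $f(u)\ge\ip yu$. Hence $f(u)=\ip yu$, and the displayed inequality says that $y\in K$. Together with the first bracket, this is \eqref{eq:tie}.

Conversely, assume \eqref{eq:tie}. The first bracket vanishes. Since $y\in K$,
\[
\ip yv\le f(v)\le(1-\theta)f(u)=\ip yv .
\]
So the second bracket vanishes. Also $y\in K$ and $f(v)=\ip yv$ imply $y\in\partial f(v)$, so the third vanishes.
\end{proof}

The second lemma shows that no other input is thresholded by all functions with a given subdifferential. We write $\sigma_K(u)=\sup_{y\in K}\ip yu$.

\begin{lemma}\label{lem:extremal}
Let $K$ be a closed convex set with $\{0\}\subsetneq K$, and let $x\notin\tau K$. There is a sparsity promoting $f\in\Gamma_0(\R^n)$ with $\partial f(0)=K$ and $x\notin Z(f)$.
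\end{lemma}

\begin{proof}
By separation, there is a unit vector $e$ with $m:=\ip xe>\tau\sigma_K(e)\ge0$. Choose $\lambda$ with $\sigma_K(e)<\lambda<m/\tau$, and set
\[
c=m(\lambda-\sigma_K(e))>0,\qquad f(u)=\max\{\sigma_K(u),\ \lambda\ip eu-c\}.
\]
This function is nonnegative and equals $\sigma_K$ near the origin. It is therefore sparsity promoting, with $\partial f(0)=K$. We have $f(me)=\lambda m-c$. The envelope of $f$ dominates that of its affine piece, so $\env_{\alpha f}(me)\ge\lambda m-c-\alpha\lambda^2/2$. Thus
\[
F_x(me)\le\frac{\alpha\lambda^2}2-\frac{m^2}{2\beta}<0.\qedhere
\]
\end{proof}

We can now state the optimal form of \cite[Theorem 2]{SST}.

\begin{theorem}\label{thm:main}
Let $f\in\Gamma_0(\R^n)$ be sparsity promoting and let $K=\partial f(0)$.
\begin{itemize}
\item[(i)] If $\beta<\alpha$, then $Z(f)=\beta K$, and $\prox_{\beta f_\alpha}=\{0\}$ on this set.
\item[(ii)] If $\beta=\alpha$, then $Z(f)=\alpha K$, and $\prox_{\beta f_\alpha}(x)=\{u\in\alpha K:\alpha f(u)=\ip xu\}$ for $x$ in this set.
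\item[(iii)] If $\beta>\alpha$, then
\[
\sqrt{\alpha\beta}\,K\subseteq Z(f)\subseteq\beta K .
\]
For $x\in\sqrt{\alpha\beta}\,K$,
\[
\prox_{\beta f_\alpha}(x)=\big\{u\in\sqrt{\alpha\beta}\,K:\ \sqrt{\alpha\beta}\,f(u)=\ip xu=\|u\|^2\big\}.
\]
This set is $\{0\}$ whenever $x\in tK$ with $0\le t<\sqrt{\alpha\beta}$.
\item[(iv)] Both inclusions in (iii) are optimal for every closed convex set $K\supsetneq\{0\}$. As $f$ ranges over the sparsity promoting functions in $\Gamma_0(\R^n)$ with $\partial f(0)=K$, the intersection of the sets $Z(f)$ is $\sqrt{\alpha\beta}\,K$, and one of them equals $\beta K$.
\end{itemize}
\end{theorem}

\begin{proof}
In all cases $Z(f)\subseteq\beta K$ by Lemma~\ref{lem:basic}.

(i), (ii): Here the estimate of \cite[Lemma 2]{SST} suffices. Write
\[
F_x(u)=\Big[f(u)-\frac{\ip xu}\beta\Big]+\Big[\frac{\|u\|^2}{2\alpha}-\env_{\alpha f}(u)\Big]+\Big(\frac1{2\beta}-\frac1{2\alpha}\Big)\|u\|^2 .
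\]
For $x\in\beta K$ and $\beta\le\alpha$ all three terms are nonnegative. If $\beta<\alpha$, the last vanishes only at $u=0$. If $\beta=\alpha$, it is absent, and by \eqref{eq:prox} the second term vanishes exactly when $u\in\alpha K$.

(iii): Combine Lemma~\ref{lem:split} with Lemma~\ref{lem:basic}(ii).

(iv): The intersection is given by (iii) and Lemma~\ref{lem:extremal}. For $f=\sigma_K+\frac1{2\alpha}\|\cdot\|^2$ we have $\partial f(0)=K$ and $f_\alpha\ge\sigma_K$, so $F_x\ge0$ for all $x\in\beta K$.
\end{proof}

The equality case tells us when the guarantee is exact for a single function.

\begin{proposition}\label{prop:exact}
Let $\beta>\alpha$ and $0\in\interior K$. Then $Z(f)=\tau K$ if and only if, for every $\xi\in\bd K$, there is a nonzero $y\in K$ with
\begin{equation}\label{eq:foot}
\ip\xi y=\|y\|^2=f(\tau y)/\tau .
\end{equation}
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main}(iii), such a $y$ exists exactly when $\prox_{\beta f_\alpha}(\tau\xi)\ne\{0\}$. If $x\in Z(f)\setminus\tau K$, then $tx=\tau\xi$ for some $t\in(0,1)$ and $\xi\in\bd K$. By Lemma~\ref{lem:basic}(ii), no $y$ exists for this $\xi$.

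Now let $Z(f)=\tau K$, $\xi\in\bd K$ and $x=\tau\xi$. Take $x_k\to x$ with $x_k\notin Z(f)$, and $u_k$ with $F_{x_k}(u_k)<0$. Then $0<\|u_k\|\le2\|x_k\|$. Since $x/\beta=\theta\xi\in\interior K$, there is a $\rho>0$ such that $K$ contains the closed ball of radius $\rho$ about $x_k/\beta$ for all large $k$. For these $k$,
\[
0>F_{x_k}(u_k)\ge\rho\|u_k\|-\frac1{2\alpha}\|u_k\|^2,
\]
so $\|u_k\|>2\alpha\rho$. A cluster point $u$ of $(u_k)$ is therefore nonzero. Lower semicontinuity gives $F_x(u)\le0$, and hence $u\in\prox_{\beta f_\alpha}(x)$.
\end{proof}

\begin{remark}
The guarantee extends to regression with the penalty $f_B(u)=f(u)-\inf_v\{f(v)+\frac12\|B(u-v)\|^2\}$ of \cite{Sel,AYY}. Let $0<t\le1$, and let the design matrix $X$ satisfy $t\|Bu\|\le\|Xu\|$ for all $u$. The test point $v=(1-t)u$ gives $f_B(u)\ge tf(u)-\frac12\|Xu\|^2$. Hence $0$ is a global minimizer of $\frac12\|Xu-b\|^2+f_B(u)$ whenever $X^\top b\in tK$.
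\end{remark}

\section{The Special Case of Norms}\label{sec:norm}

The function that attains $\beta K$ in Theorem~\ref{thm:main}(iv) is strongly convex. For norms the outer bound can be improved. Throughout this section $\beta>\alpha$, so $0<\theta<1$, and $f$ is a norm. Then $K$ is the unit ball of the dual norm, which we denote by $\|\cdot\|_K$. The threshold in a direction $\xi\in\bd K$ is
\[
T(f,\xi)=\max\{t:t\xi\in Z(f)\}\in[\sqrt{\alpha\beta},\beta].
\]

\subsection{The Exact Threshold Set}

\begin{proposition}\label{prop:norm}
For $z\in\R^n$ the following are equivalent:
\begin{itemize}
\item[(i)] $\beta z\in Z(f)$;
\item[(ii)] $\dist(y+z,K)\le\theta\|y\|$ for all $y\in K$;
\item[(iii)] $f(u)-\ip zu\ge\ip yu-\theta\|y\|\|u\|$ for all $y\in K$ and $u\in\R^n$.
\end{itemize}
Moreover, $\min_{\xi\in\bd K}T(f,\xi)=\sqrt{\alpha\beta}$.
\end{proposition}

\begin{proof}
The conjugate $f^*$ is the indicator function of $K$, so $\env_{\beta^{-1}f^*}=\frac\beta2\dist(\cdot,K)^2$. Lemma~\ref{lem:basic}(iii) now shows that (i) and (ii) are equivalent. The set of points within distance $r$ of $K$ has support function $f+r\|\cdot\|$, so (ii) and (iii) are equivalent.

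Let $e$ minimize $f$ on the Euclidean unit sphere. Then $\xi=f(e)e\in\bd K$. Taking $z=t\xi$, $y=\xi$ and $u=e$ in (iii) gives $t\le\theta$, so $T(f,\xi)=\tau$.
\end{proof}

\subsection{The Optimal Outer Bound}

Define
\begin{equation}\label{eq:sn}
q=\frac2{1-\theta},\qquad
c_n(\theta)=\frac{2^n-(1-\theta)^n}{2^n\theta+(1-\theta)^n},\qquad
s_n(\theta)=\theta c_n(\theta)=\frac{\theta(q^n-1)}{\theta q^n+1}.
\end{equation}
We will test Proposition~\ref{prop:norm}(iii) along an orthonormal basis obtained by minimizing $f$ successively. Benning and Burger \cite[Section 3]{BB} studied this construction. They showed that its first vector is parallel to a subgradient of $f$ at that vector, and that the later ones need not be. This failure produces error terms, which the next lemma absorbs without loss.

\begin{lemma}\label{lem:growth}
Let $r_1,\dots,r_n>0$ and $u_1,\dots,u_n\in\R$. Put $R_k=(\sum_{j\le k}r_j^2)^{1/2}$ and $N_k=(\sum_{j\ge k}u_j^2)^{1/2}$. If
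\begin{equation}\label{eq:chain}
(r_k-\theta R_k)N_k\le1-\theta+(1+\theta)\sum_{j<k}R_j|u_j|\qquad(1\le k\le n),
\end{equation}
then $R_kN_k\le q^{k-1}$ for all $k$.
\end{lemma}

\begin{proof}
For $k=1$ the claim is \eqref{eq:chain}. Let $k\ge2$, assume the claim for smaller indices, and put
\[
P=R_kN_k,\qquad Q=q^{k-2},\qquad b=R_{k-1}N_k .
\]
Since $|u_j|\le N_j$ and $1+\theta=(1-\theta)(q-1)$,
\[
1-\theta+(1+\theta)\sum_{j\le k-2}R_j|u_j|\le(1-\theta)\Big(1+(q-1)\sum_{j=1}^{k-2}q^{j-1}\Big)=(1-\theta)Q .
\]
Also $R_{k-1}^2u_{k-1}^2=R_{k-1}^2N_{k-1}^2-b^2\le Q^2-b^2$, which gives $R_{k-1}|u_{k-1}|\le Q-b^2/(2Q)$. The right side of \eqref{eq:chain} is therefore at most $2Q-b^2/(2Q)$.

Suppose that $P>qQ$, so that in particular $P>2Q$. We have $r_kN_k\ge r_k^2N_k/R_k=P-b^2/P$. The left side of \eqref{eq:chain} is therefore at least
\[
(1-\theta)P-\frac{b^2}P>2Q-\frac{b^2}{2Q}.
\]
This is a contradiction.
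\end{proof}

For the matching examples we add one thin dimension at a time. Call a pair $(K,z)$ \emph{$\theta$-admissible} if $K=-K$ is a polytope with nonempty interior and Proposition~\ref{prop:norm}(ii) holds. Admissibility is preserved when $K$ and $z$ are multiplied by the same positive number. The pairs $([-1,1],\pm\theta)$ are $\theta$-admissible, because
\begin{equation}\label{eq:one}
|\eta\pm\theta|-1\le|\eta|+\theta-1\le\theta|\eta|\qquad(|\eta|\le1).
\end{equation}

\begin{lemma}\label{lem:lift}
Let $0<\theta'<\theta$, and let $(K',z')$ be $\theta'$-admissible in $\R^{n-1}$. Suppose that $s=\|z'\|_{K'}<a<1$. Then there is a $\theta$-admissible pair $(K,z)$ in $\R^n$ with
\[
\|z\|_K\ge\frac{2s+(1-a)\theta}{1+a}.
\]
\end{lemma}

\begin{proof}
Take a linear functional $\phi$ with $|\phi|\le1$ on $K'$ and $\phi(z')=s$. Choose $\delta>0$ so that $y'+z'\in aK'$ whenever $\|y'\|\le\delta$, and put $\varepsilon=(\theta-\theta')\delta/3$. Define $z=(z',-\varepsilon\theta)$ and
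\[
K=\big\{(y',\varepsilon\eta):\ y'\in K',\ |\eta|\le1,\ |2\phi(y')-(1-a)\eta|\le1+a\big\}.
\]
The last constraint gives the lower bound on $\|z\|_K$. The symmetric polytope $K$ contains $aK'\times[-\varepsilon,\varepsilon]$. It also contains $(p,\varepsilon\phi(p))$ for every $p\in K'$.

Let $y=(y',\varepsilon\eta)\in K$. If $\|y'\|\le\delta$, then $K$ contains $\{y'+z'\}\times[-\varepsilon,\varepsilon]$, and \eqref{eq:one} gives
\[
\dist(y+z,K)\le\varepsilon\theta|\eta|\le\theta\|y\|.
\]
If $\|y'\|>\delta$, choose $p\in K'$ with $\|y'+z'-p\|\le\theta'\|y'\|$. Comparing $y+z$ with $(p,\varepsilon\phi(p))$, we obtain
\[
\dist(y+z,K)\le\theta'\|y'\|+3\varepsilon\le\theta\|y'\|\le\theta\|y\|.\qedhere
\]
\end{proof}

These two lemmas lead to the same constant, which gives our second main result.

\begin{theorem}\label{thm:norm}
Let $\beta>\alpha$ and $\theta=\sqrt{\alpha/\beta}$.
\begin{itemize}
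\item[(i)] Every norm $f$ on $\R^n$ satisfies
\[
\sqrt{\alpha\beta}\;\partial f(0)\ \subseteq\ Z(f)\ \subseteq\
\frac{2^n-(1-\theta)^n}{2^n\theta+(1-\theta)^n}\,\sqrt{\alpha\beta}\;\partial f(0).
\]
\item[(ii)] The factor on the left cannot be increased for any norm. The factor on the right cannot be decreased for any $n$, $\alpha$ and $\beta$, even if only polyhedral norms are considered.
\end{itemize}
\end{theorem}

\begin{proof}
The left inclusion and its optimality are contained in Theorem~\ref{thm:main} and Proposition~\ref{prop:norm}.

(i): Let $\beta z\in Z(f)$. We must show that $\|z\|_K\le s_n(\theta)$. The function $g=f-\ip z\cdot$ is sublinear. Choose an orthonormal basis as follows: $e_k$ minimizes $f$ on the unit sphere of $V_k=\{e_1,\dots,e_{k-1}\}^\perp$, where $V_1=\R^n$. Put $r_k=f(e_k)>0$, and define $R_k$ as in Lemma~\ref{lem:growth}.

Let $w\in V_k$ be a unit vector. On $V_k$ we have $r_k\ip w\cdot\le r_k\|\cdot\|\le f$. By the Hahn--Banach theorem, some $y\in K$ has orthogonal projection $r_kw$ onto $V_k$. For $j<k$ we have $|\ip y{e_j}|\le f(e_j)=r_j$, so $\|y\|\le R_k$. Proposition~\ref{prop:norm}(iii) and homogeneity now give
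\begin{equation}\label{eq:flag}
g(w)\ge(r_k-\theta R_k)\|w\|\qquad\text{for all }w\in V_k .
\end{equation}
Since $g(\pm e_k)=r_k\mp\ip z{e_k}$, it follows that
\begin{equation}\label{eq:coord}
|\ip z{e_k}|\le\theta R_k,\qquad g(\pm e_k)\le(1+\theta)R_k .
\end{equation}

Fix a nonzero $u=\sum_ju_je_j$. By \eqref{eq:flag} with $k=1$ we have $g(u)>0$, so we may rescale $u$ to make $g(u)=1-\theta$. Apply \eqref{eq:flag} to $w=u-\sum_{j<k}u_je_j$, and bound $g(w)$ from above using subadditivity and \eqref{eq:coord}. The result is \eqref{eq:chain}. By \eqref{eq:coord} and Lemma~\ref{lem:growth},
\[
\ip zu\le\theta\sum_{k=1}^nR_k|u_k|\le\theta\,\frac{q^n-1}{q-1}=Mg(u),
\qquad M=\frac{\theta(q^n-1)}{1+\theta}.
\]
Hence $\ip zu\le\frac M{1+M}f(u)=s_n(\theta)f(u)$. By homogeneity this holds for all $u$, as required.

(ii): Let $S_n(\theta)$ be the supremum of $\|z\|_K$ over the $\theta$-admissible pairs in $\R^n$. Each such $K$ is $\partial f(0)$ for the polyhedral norm $f=\sigma_K$. So it is enough to prove that $S_n(\theta)=s_n(\theta)$ for all $\theta\in(0,1)$. By (i), $S_n(\theta)\le s_n(\theta)<1$. By \eqref{eq:one}, $S_1(\theta)=\theta=s_1(\theta)$.

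Assume that $S_{n-1}=s_{n-1}$ on $(0,1)$. In Lemma~\ref{lem:lift}, let $a\downarrow s$, then $s\to s_{n-1}(\theta')$, and then $\theta'\uparrow\theta$. By continuity,
\[
1-S_n(\theta)\le(1-\theta)\,\frac{1-s_{n-1}(\theta)}{1+s_{n-1}(\theta)}.
\]
From \eqref{eq:sn},
\[
1-s_{n-1}(\theta)=\frac{1+\theta}{1+\theta q^{n-1}},\qquad
1+s_{n-1}(\theta)=\frac{(1-\theta)(1+\theta q^n)}{1+\theta q^{n-1}} .
\]
Therefore $1-S_n(\theta)\le(1+\theta)/(1+\theta q^n)=1-s_n(\theta)$, which completes the induction.
\end{proof}

\begin{remark}\label{rem:limits}
The inequality $c_n(\theta)\le2^n-1$ is equivalent to $1-(1-\theta)^n\le(2^n-1)\theta$, which follows from Bernoulli's inequality. Also $c_n(\theta)\to2^n-1$ as $\theta\to0$. Thus $2^n-1$ is the best constant independent of $\alpha$ and $\beta$. On the other hand, for fixed $\alpha<\beta$ we have $c_n(\theta)\sqrt{\alpha\beta}\to\beta$ as $n\to\infty$.
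\end{remark}

\subsection{Computing the Threshold}

Theorem~\ref{thm:main} determines $T(f,\xi)$ within the factor $\sqrt{\beta/\alpha}$. We show that, in the worst case, efficient computation gives nothing better. An algorithm \emph{approximates $T$ within $\gamma$} if it returns a rational number in $[T/\gamma,T]$. We use the following theorem of Brieden \cite{Bri}; see also \cite{VVYZ}.

\begin{quote}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates within a constant factor the width $\min_{\|u\|=1}\max_{i,j}\ip{p_i-p_j}u$ of a finite set of rational points $p_i\in\R^d$, where $d$ is part of the input.
\end{quote}

If $A$ is the matrix with rows $p_i-p_j$, the width is $\mu(A)=\min_{\|u\|=1}\|Au\|_\infty$. For a norm $h$ on $\R^m$ and a matrix $A$ with $d$ columns, define a norm on $\R^m\times\R^d$ by
\[
f^A(w,u)=\max\{h(w)+\|Au\|_\infty,\ \|u\|\}.
\]
If $\xi\in\bd\partial h(0)$, then $(\xi,0)\in\bd\partial f^A(0)$, because $f^A(w,u)\ge h(w)=f^A(w,0)$.

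\begin{theorem}\label{thm:hard}
Fix $\beta>\alpha$ and $1\le\gamma<\sqrt{\beta/\alpha}$. There are a polyhedral norm $h$ and a vector $\xi\in\bd\partial h(0)$ with the following property. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given a rational matrix $A$, approximates $T(f^A,(\xi,0))$ within $\gamma$.
\end{theorem}

\begin{proof}
Choose $\varepsilon=2^{-\ell}$, with $\ell$ a positive integer, so that
\begin{equation}\label{eq:gap}
\frac{1+\varepsilon}{1-\varepsilon}\,\tau<\frac{(1-\varepsilon)\beta}{\gamma}.
\end{equation}
By Theorem~\ref{thm:norm}(ii) and Remark~\ref{rem:limits}, there are $h$ and $\xi$ with $T(h,\xi)\ge(1-\varepsilon)\beta$. Take $w_0$ with $h(w_0)=\ip\xi{w_0}=1$. Multiplying $h$ and $\xi$ by a large number does not change $T(h,\xi)$, by Proposition~\ref{prop:norm}(ii). We may therefore assume that $\|w_0\|\le\varepsilon$. Write $T_A=T(f^A,(\xi,0))$.

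If $\mu(A)\ge1$, then $f^A(w,u)=h(w)+\|Au\|_\infty$. The proximal problem separates into the two blocks, and $T_A=T(h,\xi)\ge(1-\varepsilon)\beta$.

If $\mu(A)\le\varepsilon$, take a unit vector $e$ with $\|Ae\|_\infty\le\varepsilon$, and put $v=((1-\varepsilon)w_0,e)$ and $y=(0,e)$. Then $y\in\partial f^A(0)$ and $f^A(v)=\ip yv=1$. Proposition~\ref{prop:norm}(iii), applied at $v$ with $z=(T_A/\beta)(\xi,0)$, gives
\[
(1-\varepsilon)T_A/\beta\le\theta\|v\|\le\theta(1+\varepsilon).
\]
So $T_A$ is at most the left side of \eqref{eq:gap}.

Suppose that $T_A$ can be approximated within $\gamma$ in polynomial time. Compare the output with a fixed rational number strictly between the two sides of \eqref{eq:gap}. This gives a test that accepts $A$ when $\mu(A)\ge1$ and rejects $A$ when $\mu(A)\le\varepsilon$.

The case $\mu(A)=0$ is detected by computing the rank of $A$. Otherwise Cramer's rule gives $2^{-L}\le\mu(A)\le2^L$, with $L$ a polynomial in the input size. The test accepts $2^LA$ and rejects $2^{-L-\ell}A$. So we can find in polynomial time an integer $j$ such that $2^jA$ is accepted and $2^{j-1}A$ is rejected. Then $\varepsilon2^{-j}<\mu(A)<2^{1-j}$. This approximates the width within the constant $2/\varepsilon$, and Brieden's theorem gives $\mathrm P=\mathrm{NP}$.
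\end{proof}

\section{Examples}\label{sec:ex}

We keep $\beta>\alpha$. For a norm, condition \eqref{eq:foot} reads $\ip\xi y=\|y\|^2=f(y)$. Whether $Z(f)=\sqrt{\alpha\beta}\,K$ therefore does not depend on the parameters.

\subsection{Example 1: Sorted $\ell_1$-norms and the nuclear norm}

Let $w_1\ge\dots\ge w_n\ge0$ with $w_1>0$, and let $f(u)=\sum_iw_i|u|_{(i)}$, where $|u|_{(1)}\ge\dots\ge|u|_{(n)}$ are the ordered magnitudes of the entries \cite{SLOPE}. This family includes the $\ell_1$- and $\ell_\infty$-norms. With $W_k=w_1+\dots+w_k$, the dual ball is
\[
K=\Big\{\xi:\ \sum_{i\le k}|\xi|_{(i)}\le W_k\text{ for all }k\Big\}.
\]
If $\xi\in\bd K$, there are an index $k$ and a vector $v\in\{0,\pm1\}^n$ with $k$ nonzero entries such that $\ip\xi v=W_k$. The vector $y=(W_k/k)v$ lies in $K$, because $W_j$ is nondecreasing and $W_j/j$ is nonincreasing. It satisfies $\ip\xi y=\|y\|^2=f(y)=W_k^2/k$. By Proposition~\ref{prop:exact}, $Z(f)=\sqrt{\alpha\beta}\,K$.

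The same equality holds for the nuclear norm on matrices with the Frobenius inner product. There $K$ is the unit ball of the spectral norm, and one takes $y=pv^\top$, where $p$ and $v$ are a leading pair of singular vectors of $\xi$.

\subsection{Example 2: Strictly convex norms}

Let $n\ge2$, let the unit ball of $f$ be strictly convex, and suppose that $Z(f)=\sqrt{\alpha\beta}\,K$. Given a unit vector $e$, take $\xi\in\partial f(e)\subseteq\bd K$. The vector $y$ in \eqref{eq:foot} satisfies $\ip\xi y=f(y)$, so it is a positive multiple of $e$ by strict convexity. Since $\|y\|^2=f(y)$, we get $y=f(e)e\in K$. Hence $f(e')\ge f(e)\ip e{e'}$ for all unit vectors $e$ and $e'$.

Join $e$ to $e'$ by an arc of a great circle of length $\omega$, and divide it into $N$ equal parts. For large $N$ we obtain $f(e')\ge f(e)\cos^N(\omega/N)$, and the right side tends to $f(e)$. Thus $f$ is constant on the sphere. It follows that $Z(f)$ is strictly larger than $\sqrt{\alpha\beta}\,K$ for every strictly convex norm that is not a multiple of $\|\cdot\|$. This applies to the $\ell_p$-norms with $1<p<\infty$, $p\ne2$.

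\subsection{Example 3: A norm on the plane}

Take $\alpha=1$ and $\beta=4$, so that $\theta=1/2$. Apply the construction of Lemma~\ref{lem:lift} with $K'=[-1,1]$, $z'=\theta'=2/5$, $a=1/2$ and $\delta=1/10$, and multiply the resulting pair by $300$. The corresponding norm is
\[
f(u)=\max\{|300u_1+u_2|,\ |150u_1-u_2|\}.
\]
The point $x=(480,-2)$ belongs to $Z(f)$ and has dual norm $14/5$. For comparison, the guarantee of \cite{SST} reaches dual norm $1$, and Theorem~\ref{thm:main} reaches $2$. By Theorem~\ref{thm:norm}, the supremum of the thresholds of all norms on the plane is $10/3$.

\section{Conclusions}\label{sec:con}

When $\beta>\alpha$, the best sparsity guarantee for $\prox_{\beta f_\alpha}$ that depends only on $\partial f(0)$ is $\sqrt{\alpha\beta}\,\partial f(0)$. For a norm this threshold is attained in at least one direction, and $c_n(\theta)$ is the optimal bound on the factor by which it is exceeded in the others. In unbounded dimension no polynomial-time method has a better constant approximation ratio, unless $\mathrm P=\mathrm{NP}$. The norms used for the last two statements are highly anisotropic. It would be useful to know the optimal outer constant for narrower classes, such as graph total variation and overlapping group norms.

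\end{document}
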